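# Approximation Schemes for the Surplus of Euclidean Minimum Bisection in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every bisection of a Euclidean point set cuts at least half of the total pairwise distance, and a random bisection cuts hardly more. We study the approximability of the excess, called the *surplus*. We give a deterministic polynomial time approximation scheme (PTAS) for the minimum surplus in the plane, and a quasi-polynomial scheme in every fixed dimension. For the metrics $\|u-v\|^\beta$ with fixed $0<\beta<1$, the scheme is polynomial in every fixed dimension. In unbounded dimension there is no PTAS unless P = NP. The schemes extend to a fixed number of equal parts, and to splitting a data set into two parts of prescribed sizes at minimum energy distance.

## 1 Introduction

Metric MIN-BISECTION asks for a split of an $n$-point metric space $(V,d)$ into halves $L,R$ minimizing $d(L,R)=\sum_{u\in L,v\in R}d(u,v)$. Fernandez de la Vega, Karpinski and Kenyon [FKK04] gave a PTAS with running time $n^2 2^{O(1/\epsilon^2)}$. They show that the optimum is at least $W/6$, where $W=\sum_{u,v\in V}d(u,v)$, so that an additive error $\epsilon W$ suffices.

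For Euclidean points this guarantee says little. By a theorem of Schoenberg [S38], every bisection costs at least $W/4$, while a random one costs $W/4+W/(4(n-1))$ on average. A good bisection differs from a random one only in its *surplus*
$$d(L,R)-W/4 .$$
The optimal surplus can be very small. Splitting each edge of a perfect matching at random gives an expected surplus of half the length of the matching. For points spread over the unit square this can be made $O(\sqrt n)$, whereas $W$ is of order $n^2$. At such accuracy the time bound of [FKK04] exceeds that of exhaustive search.

We ask whether the surplus itself has an approximation scheme, and show that it does in fixed dimension. Let $V\subset\mathbb R^D$ and $d(u,v)=\|u-v\|^\beta$, with $D\ge2$ and $0<\beta\le1$ fixed. We find a bisection whose surplus is at most $1+\epsilon$ times the minimum, deterministically and within the following time.

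| Metric | Dimension | Running time |
|---|---|---|
| Euclidean ($\beta=1$) | $D=2$ | $n^{O(1/\epsilon)}$ |
| Euclidean ($\beta=1$) | any fixed $D$ | $2^{O((\log n/\epsilon)^{D-1})}$ |
| fixed $\beta<1$ | any fixed $D$ | $2^{O(1/\epsilon^{D-1})}n^{O(1)}$ |

The surplus is known under other names. Up to normalization it is the *energy distance* between $L$ and $R$ [SR13]. Statisticians minimize this distance heuristically in order to subsample or split data [MJ18, VJ22]. For $\beta=1$ it is also the squared $L_2$ halfspace discrepancy of the balanced colouring $(L,R)$, for which Alexander [A90] proved lower bounds. Halving methods for kernels [P13, DM24] have absolute error bounds, whereas we compare with the optimum of the given instance. For general kernels the selection problem is NP-hard [K26], and for general set systems the discrepancy cannot be approximated within any factor unless P = NP [CNN11]. We know of no earlier approximation scheme for the surplus in dimension two or more.

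Our algorithm combines the shifted dissections of Arora [A98], the multipole expansions of Greengard and Rokhlin [GR87], and the trimming of dynamic programming tables, which goes back to Ibarra and Kim [IK75]. The analysis uses hybrid solutions, as in [GGR98, FKK04]. It also averages Fourier transforms over rotations, as in Beck's method in discrepancy theory [BC87].

Section 2 contains the geometric and probabilistic lemmas. Section 3 gives the algorithm, with a small additive error that Section 4 removes. Section 5 treats unbounded dimension, and Section 6 treats other size constraints.

We use the following notation. For $x\in\mathbb R^V$, the *energy* of $x$ is
$$\mathcal E(x)=-\sum_{u,v\in V}x_ux_v\,d(u,v).$$
We call $x$ *neutral on* $A$ if $\sum_{u\in A}x_u=0$, and *neutral* if this holds for $A=V$. A bisection is a neutral $x\in\{\pm1\}^V$, and then $\mathcal E(x)=4d(L,R)-W$ is four times the surplus. Its minimum is denoted by $\mathcal E^*$. We put $\Gamma=\log n$ if $\beta=1$ and $\Gamma=1$ if $\beta<1$. For $0<\epsilon<1$, let
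$$T(n,\epsilon)=2^{O((\Gamma/\epsilon)^{D-1})}\,n^{O(1)} .$$
Hidden constants depend only on parameters that are declared fixed, such as $D$ and $\beta$. Points may coincide. Coordinates and $\beta$ are rational. Irrational quantities are evaluated to polynomially many bits; all estimates below tolerate the resulting errors, which we ignore.

Three features distinguish the surplus from the cost of the cut.

- The surplus is a small difference of large sums. Our error bounds must use signed sums over cells, since counting points would lose the cancellation.
- All pairs of points interact, however distant. A cell must pass information to the outside at every scale.
- In the plane, polynomial time allows only $O(\log n/\epsilon)$ bits per cell, while about $\log n/\epsilon$ places on its boundary matter. We describe these places with relative precision, using a constant number of bits each on average.

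## 2 Preliminary Results

### 2.1 First attempt

The following discussion is only motivation. Take $\beta=1$, impose a random grid of side $r$, and colour each cell separately. Two points at distance $1$ with opposite colours have energy $2$. The grid separates them with probability about $1/r$. Each of the two cells then has an unmatched point, and if the cells do not agree on its position, the energy can grow by about $r$. The expected loss is therefore comparable to the optimum, at every scale $r$.

Agreement to within $r/2^k$ should reduce the loss by a factor $2^k$. To prove this for an optimal bisection, which need not consist of close pairs, we measure the imbalance of a cell by its moments.

### 2.2 Geometric lemmas

We start with a classical formula. It follows from the identity $\|z\|^\beta=\kappa\int(1-\cos\langle\xi,z\rangle)\|\xi\|^{-D-\beta}d\xi$, where $\kappa=\kappa(D,\beta)>0$.

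**Proposition 1 ([S38], see [SR13])** *Let $x$ be neutral and $\hat x(\xi)=\sum_u x_ue^{\mathrm i\langle\xi,u\rangle}$. Then*
$$\mathcal E(x)=\kappa\int_{\mathbb R^D}|\hat x(\xi)|^2\,\|\xi\|^{-D-\beta}\,d\xi .$$
*In particular, $\sqrt{\mathcal E}$ is a seminorm on neutral vectors.*

A *cell of level* $j\ge0$ is a cube $2^j(\iota+[0,1)^D)$ with *index* $\iota\in\mathbb Z^D$. Cells of level $0$ are *leaves*, and every other cell has $2^D$ children. If $Q$ has centre $c_Q$ and side $r$, then $u\in Q$ has local coordinates $\bar u=(u-c_Q)/r\in[-\frac12,\frac12]^D$. For multi-indices $\alpha\in\mathbb N^D$, define the *moments* and two measures of their size:
$$m_\alpha(x,Q)=\sum_{u\in V\cap Q}x_u\bar u^\alpha,$$
$$N(x,Q)=r^\beta\sup_\alpha m_\alpha(x,Q)^2,\qquad N^\circ(x,Q)=r^\beta\sup_\alpha 4^{-|\alpha|}m_\alpha(x,Q)^2 .$$
Thus $N^\circ\le N$. Let $S_j(x)$ and $S_j^\circ(x)$ be the sums of $N(x,Q)$ and $N^\circ(x,Q)$ over all cells of level $j$.

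Put $\lambda=20D$. Two cells of the same level are *near* if their indices differ by at most $\lambda$ in every coordinate. A *link* is a pair of cells of the same level which are not near but whose parents are. Their indices differ by at most $2\lambda+1$ in every coordinate, so each cell is in $O(1)$ links.

Near cells have near parents. Hence, if two points lie in a common cell and their leaves are not near, exactly one link has one of the points in each of its cells. We say that this link *covers* the pair.

**Lemma 1** *For every link $\{Q,Q'\}$ and all $y,z\in\mathbb R^V$,*
$$\Big|\sum_{u\in Q,\,v\in Q'}y_uz_v\,d(u,v)\Big|=O\Big(\sqrt{N^\circ(y,Q)\,N^\circ(z,Q')}\Big).$$

**Proof:** Let $\omega=(c_Q-c_{Q'})/r$, so that $20D<\|\omega\|=O(1)$. Then
$$d(u,v)=r^\beta\|\omega\|^\beta(1+P)^{\beta/2},\qquad P=\frac{2\langle\omega,\bar u-\bar v\rangle+\|\bar u-\bar v\|^2}{\|\omega\|^2}.$$
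Give a power series $\sum c_{\alpha\gamma}\bar u^\alpha\bar v^\gamma$ the submultiplicative norm $\sum|c_{\alpha\gamma}|2^{|\alpha|+|\gamma|}$. The norm of $P$ is at most $8\sqrt D/\|\omega\|+16D/\|\omega\|^2\le\frac12$. By the binomial series, $(1+P)^{\beta/2}$ has an expansion of norm at most $2$. In terms of its coefficients, the sum in the lemma equals
$$r^\beta\|\omega\|^\beta\sum_{\alpha,\gamma}c_{\alpha\gamma}\,m_\alpha(y,Q)\,m_\gamma(z,Q').$$
Its absolute value is at most $2\|\omega\|^\beta\sqrt{N^\circ(y,Q)N^\circ(z,Q')}$. ∎

Call a moment *low* if $|\alpha|\le q$, where $q=2D+6$. The low moments of a cell are linear functions of the low moments of its children. The next lemma controls the other moments.

**Lemma 2** *Let $j\ge1$.*

1. *If $x$ and $z$ have the same low moments in every cell of level $j$, then $S_j(x)\le S_j(z)+\frac14S_{j-1}(x)$.*
2. *If the low moments of $y$ vanish in every cell of level $j$, then $S^\circ_j(y)\le\frac14S^\circ_{j-1}(y)$.*

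**Proof:** Each local coordinate in $Q$ equals $\pm\frac14$ plus half the local coordinate in a child $Q'$. For $\theta\in\{1,2\}$ we have $\frac14+\frac\theta2\le\frac34\theta$. Expanding $\bar u^\alpha$ therefore gives
$$\theta^{-|\alpha|}|m_\alpha(x,Q)|\le(3/4)^{|\alpha|}\sum_{Q'}\sup_\gamma\theta^{-|\gamma|}|m_\gamma(x,Q')| .$$
Square this, apply Cauchy–Schwarz, and use $r^\beta\le2(r/2)^\beta$. For $|\alpha|>q$ the resulting factor is at most $2^{D+1}(3/4)^{2q}\le\frac14$. Summing over $Q$ gives part 1 with $\theta=1$ and part 2 with $\theta=2$. ∎

### 2.3 Probabilistic lemmas

In a random position, the moments of the cells are controlled by the energy.

**Lemma 3 (Random Position)** *Let $x$ be neutral and $h\ge1$. Apply to $V$ a uniformly random orthogonal map $U$, followed by an independent translation that is uniform modulo $2^{h-1}\mathbb Z^D$. Then $\mathbb E\,S_j(x)=O(\mathcal E(x))$ for each $j<h$. If $\beta<1$, then moreover $\sum_{j<h}\mathbb E\,S_j(x)=O(\mathcal E(x))$.*

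**Proof:** Let $r=2^j$. Let $g_\alpha(z)$ equal $z^\alpha$ on $[-\frac12,\frac12]^D$ and $0$ elsewhere. Averaging over the translation turns the sum over cell centres into an integral. By Plancherel's theorem,
$$\mathbb E\sum_Q m_\alpha(x,Q)^2=r^{-D}\,\mathbb E\int\Big(\sum_ux_u\,g_\alpha\Big(\frac{Uu-z}{r}\Big)\Big)^2dz=\Big(\frac r{2\pi}\Big)^D\int|\hat x(\xi)|^2\,\mathbb E|\hat g_\alpha(rU\xi)|^2\,d\xi .$$
In one variable, the function $z^a\mathbb 1_{[-1/2,1/2]}$ has $L_1$ norm at most $2^{-a}$ and total variation at most $4\cdot2^{-a}$. Its Fourier transform is thus bounded by $2^{-a}\min(1,4/|\xi|)$. Hence
$$\sum_\alpha|\hat g_\alpha(\xi)|^2\le(4/3)^D\prod_{l=1}^D\min(1,16/\xi_l^2).$$

The average of this product over the sphere of radius $\rho$ is $O(\min(1,\rho^{-D-1}))$. Indeed, the sphere is covered by the $D$ regions $|\xi_l|\ge\rho/\sqrt D$. On the $l$-th region the $l$-th factor is $O(\rho^{-2})$. The projection of the uniform measure on this region to the other coordinates has density $O(\rho^{1-D})$, and the product of the other factors is integrable over $\mathbb R^{D-1}$.

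Bounding the supremum in $N$ by the sum over $\alpha$, we obtain
$$\mathbb E\,S_j(x)\le O(1)\int|\hat x(\xi)|^2\,\|\xi\|^{-D-\beta}\min\Big((r\|\xi\|)^{D+\beta},(r\|\xi\|)^{\beta-1}\Big)d\xi .\tag{1}$$
The minimum is at most $1$. If $\beta<1$, its sum over $r=1,2,4,\dots$ is $O(1)$, uniformly in $\xi$. Proposition 1 now gives both claims. ∎

A *$\rho$-cluster* is a connected component of the graph on $V$ that joins points at Euclidean distance at most $\rho$.

**Lemma 4** *Let $x$ be neutral, with entries that are multiples of $1/n$. If $x$ is not neutral on some $\rho$-cluster, where $\rho>0$, then $\mathcal E(x)=\Omega(\rho^\beta/n^2)$.*

**Proof:** By scaling, assume $\rho=\sqrt D$. In any position, the points of a leaf belong to one cluster. So some leaf has $|m_0|\ge1/n$, and $S_0(x)\ge n^{-2}$. Apply Lemma 3. ∎

## 3 A Scheme Based on Dynamic Programming

The algorithm is shown in Figure 1. For each cell it keeps one colouring of each *signature*, a notion we now define. Let $k$ be the parameter chosen in Figure 1.

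Let $A$ be a cell of level $i$, and let $0\le t\le i$. The *rim of depth $t$* is a list of cells of level $i-t$ inside $A$. Such a cell is listed once for each of the $2D$ faces of $A$ from which it is separated by at most $2\lambda$ layers of cells of its own level. The list has length $b_t=O(2^{t(D-1)})$, and for $t=0$ it consists of $2D$ copies of $A$. Let $B_t(x,A)$ and $B_t^\circ(x,A)$ be the sums of $N(x,Q)$ and $N^\circ(x,Q)$ over this list. Both are $0$ for $t>i$.

We use the weights
$$\delta_t=\min(1,4^{t-k}),\qquad p_t=\begin{cases}1&\text{if }2^t\le2\lambda,\\ 1/2&\text{otherwise,}\end{cases}\qquad w_t=\sum_{l\ge t}p_tp_{t+1}\cdots p_{l-1}\,\delta_l .$$
They satisfy
$$w_t=\delta_t+p_tw_{t+1},\qquad w_t=O(1),\qquad w_0=O\Big(\sum_l2^{-l}\delta_l\Big)=O(2^{-k}).\tag{2}$$
Put
$$\Phi(x,A)=\sum_{t\ge0}\delta_tB_t(x,A),\qquad \Pi(x,A)=2w_0B_0(x,A)+\sum_{t\ge1}w_tB_t(x,A).$$
The quantity $\Phi$ will bound the error made at $A$, and $\Pi$ will pay for errors at higher levels.

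The *signature* of a $\pm1$ colouring $x$ of $V\cap A$ consists of:

- **(a)** the exact low moments of $x$ in $A$;
- **(b)** the integers $\tau=\lfloor\Phi(x,A)\rfloor+1$ and $\lfloor\Pi(x,A)\rfloor$;
- **(c)** for each $t\le\min(i,k-1)$, writing $s=k-t$, the numbers $r^{\beta/2}m_\alpha(x,Q)$ rounded towards zero to multiples of $\eta_t=\sqrt{8^{-s}\tau/b_t}$. Here $Q$ runs over the rim of depth $t$, $r$ is its side, and $|\alpha|<3s$.

---

1. **Scaling.** Let $h=\lceil C_1\log n\rceil$, and let $k$ be the least integer with $2^k\ge C_2\Gamma/\epsilon$. Here $C_1$ and then $C_2$ are sufficiently large constants. Move one point to the origin, and scale $V$ to Euclidean diameter between $2^{h-4}$ and $2^{h-3}$.

2. **Positioning.** For an orthogonal map $U$ and $\sigma\in[0,2^{h-1})^D$, the map $u\mapsto Uu+2^{h-2}(1,\dots,1)+\sigma$ places $V$ in the *root* cell $[0,2^h)^D$. For every assignment of points to leaves that arises in this way, perform steps 3 to 5.

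3. **Rounding.** Move each point to the centre of its leaf.

4. **Leaves.** In the table of each nonempty leaf, store one colouring for each possible sum of the colours.

5. **Combination.** Process the other nonempty cells $A$ bottom-up, up to the root. A *candidate* for $A$ is obtained by choosing one table entry for each nonempty child. For each signature that occurs, store a candidate of that signature with least energy $\mathcal E(x|_A)$ on the rounded points.

6. **Output.** Among all neutral candidates for the root, over all assignments, output one with least energy on the original points.

All choices and ties are resolved lexicographically.

*Figure 1: An algorithm for minimizing the surplus.*

---

**Theorem 1** *Fix $D\ge2$, $0<\beta\le1$ and $c>0$. Let $V\subset\mathbb R^D$ have an even number of points, at most $n$, and let $\Delta=\max_{u,v} d(u,v)$. The algorithm of Figure 1 runs in time $T(n,\epsilon)$ and returns a bisection $x$ with*
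$$\mathcal E(x)\le(1+\epsilon)\,\mathcal E^*+n^{-c}\Delta .$$

If $\Delta=0$, every bisection is optimal, so we assume $\Delta>0$.

### 3.1 Two Properties of Signatures

**Lemma 5** *Each cell has at most $2^{O(2^{k(D-1)})}n^{O(1)}$ signatures.*

**Proof:** For the rounded points, a low moment is a multiple of $2^{-(h+1)q}$ of absolute value at most $n$. Also $\Phi,\Pi\le n^{O(1)}$. So (a) and (b) take $n^{O(1)}$ values.

Now fix $\tau$, $t$ and $\alpha$. Since $B_t(x,A)\le4^s\tau$, the $b_t$ integers recorded in (c) have mean square at most $4^s\tau/(b_t\eta_t^2)=32^s$. Their mean absolute value is thus at most $6^s$. The number of such integer vectors is at most
$$2^{b_t}\binom{(6^s+1)b_t}{b_t}=2^{O(sb_t)}.$$
There are at most $(3s)^D$ indices $\alpha$. The logarithm of the number of possibilities for (c) is therefore
$$O\Big(\sum_{s\ge1}s^{D+1}\,2^{(k-s)(D-1)}\Big)=O\big(2^{k(D-1)}\big),$$
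where we used $D\ge2$. ∎

**Lemma 6** *If $x$ and $x'$ have the same signature in $A$, and $y=x'-x$, then*
$$\sum_{t\ge0}\delta_t^{-1}B^\circ_t(y,A)\le12\tau .$$

**Proof:** We always have $N(y,Q)\le2N(x,Q)+2N(x',Q)$. So the terms with $t\ge k$, for which $\delta_t=1$, sum to at most $4\tau$.

Let $t<k$ and $s=k-t$, and let $Q$ be in the rim of depth $t$. For $|\alpha|<3s$, part (c) gives $r^\beta m_\alpha(y,Q)^2\le4\eta_t^2$. For the other $\alpha$ we have $4^{-|\alpha|}\le64^{-s}$. Hence
$$B_t^\circ(y,A)\le4b_t\eta_t^2+64^{-s}\cdot4\cdot4^s\tau\le8\cdot8^{-s}\tau .$$
After multiplication by $\delta_t^{-1}=4^s$, these terms sum to at most $8\tau$. ∎

### 3.2 Proof of Theorem 1

Choose $U$ and $\sigma$ independently and uniformly at random. Since the algorithm tries every outcome, it suffices to exhibit a neutral root candidate with small expected energy. In Parts 1 and 2, energies and moments refer to the rounded points.

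Let $x^*$ be an optimal bisection of the original points. We define hybrid colourings $x^0,\dots,x^{h-1}$.

- To obtain $x^0$, replace $x^*$ in each leaf by the table entry with the same sum. This changes neither the moments nor the energy.
- The restriction of $x^{i-1}$ to a nonempty cell of level $i$ is a candidate for that cell. To obtain $x^i$, replace each such restriction by the table entry with the same signature.

By (a), $x^i$ has the same low moments as $x^*$ in all cells of level at least $i$. In particular, $x^{h-1}$ is a neutral candidate for the root.

We write $B_{t,i}(x)$, $\Phi_i(x)$ and $\Pi_i(x)$ for the sums of $B_t(x,A)$, $\Phi(x,A)$ and $\Pi(x,A)$ over the cells $A$ of level $i$. Note that $B_{0,i}=2D\,S_i$.

#### 3.2.1 Part 1: Deterministic analysis

We show that for $1\le i<h$,
$$\mathcal E(x^i)-\mathcal E(x^{i-1})\le O\Big(\Phi_i(x^i)+4^{-k}\sum_{i<j<h}2^{i-j}S_j(x^*)+n^2\Big).\tag{3}$$

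Write $x=x^{i-1}$, $x'=x^i$ and $y=x'-x$. Let $\tau_i$ be the sum of $\tau$ over the nonempty cells of level $i$. By (b),
$$\max(\Phi_i(x),\Phi_i(x'))\le\tau_i\le\Phi_i(x')+n .$$

By step 5, the total contribution to the energy of pairs in a common cell of level $i$ does not increase. Among the other pairs, those in near leaves contribute $O(n^2)$. The remaining pairs are exactly those covered by *external* links, that is, links not contained in one cell of level $i$.

We have $x'_ux'_v-x_ux_v=y_ux'_v+x_uy_v$. By Lemma 1, for any $\delta>0$ the contribution of a link $\{Q,Q'\}$ changes by
$$O\Big(\delta^{-1}\big(N^\circ(y,Q)+N^\circ(y,Q')\big)+\delta\big(N(x,Q)+N(x',Q')\big)\Big).\tag{4}$$

*External links of level $i-t$, where $t\ge0$.* The two cells lie in different cells of level $i$, and their indices differ by at most $2\lambda+1$. So each lies in a rim of depth $t$. Use (4) with $\delta=\delta_t$, and recall that each cell is in $O(1)$ links. By Lemma 6 and the definition of $\Phi$, the total over all $t$ is $O(\tau_i)$.

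*Links of level $j$, where $i<j<h$.* Use (4) with $\delta=2^{i-j}\delta_0$. Lemma 2 gives $S_j^\circ(y)\le4^{i-j}S_i^\circ(y)$. So the terms involving $y$ sum to $O(\delta_0^{-1}S_i^\circ(y))$, which is $O(\tau_i)$ by Lemma 6.

The other terms sum to $O(\delta_0(Z(x)+Z(x')))$, where $Z(x)=\sum_{i<j<h}2^{i-j}S_j(x)$. By Lemma 2,
$$Z(x)\le Z(x^*)+\tfrac18\big(S_i(x)+Z(x)\big),$$
so $Z(x)=O(Z(x^*)+S_i(x))$. Moreover $\delta_0S_i(x)\le\Phi_i(x)\le\tau_i$. The same holds for $x'$. Since $\delta_0=4^{-k}$, this proves (3).

#### 3.2.2 Part 2: Probabilistic analysis

Let $0\le i\le h-2$, and condition on $U$ and on $\sigma$ modulo $2^i$. This fixes the cells of level at most $i$ relative to the points. It therefore fixes their tables, and also $x^i$. In each coordinate, a cell of level $i$ is still equally likely to lie in either half of its parent.

Let $Q$ be a cell of level $i-t$ inside a cell $A$ of level $i$. Suppose that $Q$ is listed in the rim of the parent of $A$ because of a face $F$. Then $Q$ is also listed in the rim of $A$ because of the corresponding face of $A$. If $2^t>2\lambda$, then in addition $A$ must touch $F$, which has probability $1/2$. Hence, conditionally,
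$$\mathbb E\,B_{t+1,i+1}(x^i)\le p_t\,B_{t,i}(x^i).$$
For depth $0$, Lemma 2 gives
$$B_{0,i+1}(x^i)\le2D\,S_{i+1}(x^*)+\tfrac14B_{0,i}(x^i).$$
Finally, $\Pi_{i+1}(x^{i+1})\le\Pi_{i+1}(x^i)+n$ by (b).

Combine these three bounds with $p_tw_{t+1}=w_t-\delta_t$, and remove the conditioning:
$$\begin{aligned}\mathbb E\,\Pi_{i+1}(x^{i+1})&\le\mathbb E\Big[4Dw_0S_{i+1}(x^*)+\tfrac12w_0B_{0,i}(x^i)+\sum_{t\ge0}(w_t-\delta_t)B_{t,i}(x^i)\Big]+n\\&\le\mathbb E\big[4Dw_0S_{i+1}(x^*)+\Pi_i(x^i)-\Phi_i(x^i)\big]+n .\end{aligned}$$
Now sum over $i$. We have $\Pi_0(x^0)=4Dw_0S_0(x^*)$ and $\Phi_{h-1}\le\Pi_{h-1}$. With (2), this gives
$$\sum_{i<h}\mathbb E\,\Phi_i(x^i)\le O(2^{-k})\sum_{j<h}\mathbb E\,S_j(x^*)+nh.\tag{5}$$

#### 3.2.3 Part 3: Conclusion

Summing (3) over $i$ and using (5), we get
$$\mathbb E\big[\mathcal E(x^{h-1})-\mathcal E(x^*)\big]\le O\Big(2^{-k}\sum_{j<h}\mathbb E\,S_j(x^*)+n^2h\Big).$$

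It remains to undo the rounding. It changes each $d(u,v)$ by $O(1)$, and so each energy by $O(n^2)$. The partial derivatives of a monomial on $[-\frac12,\frac12]^D$ are at most $1$ in absolute value. Rounding therefore changes a moment in a cell $Q$ of side $r$ by at most $D|V\cap Q|/r$. Thus $S_j(x^*)$ is at most twice its value before rounding, plus $O(n^2)$.

By Lemma 3, the expected energy of $x^{h-1}$ on the unrounded points is at most
$$\big(1+O(2^{-k}\Gamma)\big)\,\mathcal E^*+O(n^2h).$$
After scaling, $\Delta=\Theta(2^{\beta h})$, so the last term is at most $n^{-c}\Delta$ when $C_1$ is large. The factor in front of $\mathcal E^*$ is at most $1+\epsilon$ when $C_2$ is large.

We turn to the running time. The assignment in step 2 is determined by the signs of $n^{O(1)}$ affine functions of the $D^2+D$ entries of $(U,\sigma)$. These entries are subject to $O(1)$ constraints of degree at most two. For rational polynomials of bounded degree in a fixed number of variables, all realizable sign patterns can be listed in polynomial time [BPR96].

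For each assignment there are at most $n(h+1)$ nonempty cells, each with at most $2^D$ nonempty children. Lemma 5 and $2^k=O(\Gamma/\epsilon)$ give the bound $T(n,\epsilon)$. ∎

**Remarks.**

1. The minimum in (1) is bounded exactly when $\beta\le1$. This is also the range in which $\|u-v\|^\beta$ is a metric.
2. The random rotation is essential to the proof. Along a coordinate axis, $|\hat g_0(\xi)|^2$ decays only like $\|\xi\|^{-2}$.

## 4 Removing the Additive Error

**Theorem 2** *Fix $D\ge2$ and $0<\beta\le1$. Given an even number $n$ of points in $\mathbb R^D$, a bisection whose surplus is at most $1+\epsilon$ times the minimum can be found deterministically in time $T(n,\epsilon)$. This is a PTAS if $D=2$ or if $\beta<1$.*

**Proof:** If $\epsilon<1/n$, exhaustive search is fast enough. Assume $\epsilon\ge1/n$.

Let $\rho_0$ be the least $\rho\ge0$ for which all $\rho$-clusters have even size. Let $x^{\mathrm{init}}$ be a bisection that is neutral on each $\rho_0$-cluster. If $\rho_0=0$, it has energy $0$ and we are done. Otherwise take $\rho_0$ as the unit of length.

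Some $\frac12$-cluster is odd, so $\mathcal E^*=\Omega(n^{-2})$ by Lemma 4. On a $1$-cluster $C$, the energy of $x^{\mathrm{init}}$ is at most $|C|^2n$. Since $\sqrt{\mathcal E}$ is a seminorm, its energy on any union of $1$-clusters is at most $n^3$. In particular $\mathcal E^*\le n^3$.

By Lemma 4 we can choose $\rho_1=O(n^{5/\beta})$, with $\rho_1\ge1$, so that a bisection of any subset of $V$ with energy at most $n^3$ is neutral on all $\rho_1$-clusters of that subset. Put $\rho_2=n^8\rho_1^2$, and call the $\rho_2$-clusters *groups*. We claim that every colouring $x$ that is neutral on all $\rho_1$-clusters satisfies
$$\Big|\mathcal E(x)-\sum_{\text{groups }G}\mathcal E(x|_G)\Big|=O(n^{-4}).\tag{6}$$

Let $C,C'$ be $\rho_1$-clusters in different groups, and fix $u_0\in C$ and $v_0\in C'$. By neutrality,
$$\sum_{u\in C,v\in C'}x_ux_v\,d(u,v)=\sum_{u\in C,v\in C'}x_ux_v\big[d(u,v)-d(u_0,v)-d(u,v_0)+d(u_0,v_0)\big].$$
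The two clusters have diameter at most $n\rho_1$ and are more than $\rho_2$ apart. The Hessian of $\|z\|^\beta$ has norm $O(1/\|z\|)$ for $\|z\|\ge1$. So each bracket is $O((n\rho_1)^2/\rho_2)=O(n^{-6})$, which proves (6).

Each group has even size and diameter $n^{O(1)}$. Apply Theorem 1 to each group, with $c$ large enough to make the additive error at most $n^{-5}$. In each group, keep the better of the result and $x^{\mathrm{init}}$, so that the energy there is at most $n^3$.

Let $x$ be the union of these colourings, and let $x^*$ be optimal. Both are neutral on all $\rho_1$-clusters. Using (6) twice,
$$\mathcal E(x)\le(1+\epsilon)\sum_G\mathcal E(x^*|_G)+O(n^{-4})\le(1+\epsilon)\mathcal E^*+O(n^{-4})\le(1+O(\epsilon))\,\mathcal E^* .$$
Rescaling $\epsilon$ completes the proof. ∎

## 5 Unbounded Dimension

The PTAS of [FKK04] works in every metric space. For the surplus, a restriction on the dimension is needed.

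**Theorem 3** *Fix $0<\beta\le1$. If $D$ is part of the input, the minimum surplus has no PTAS unless P = NP.*

**Proof:** MAX-CUT is APX-hard on cubic graphs [AK00]. Take two disjoint copies of a cubic graph, with $n$ vertices in total, so that some maximum cut is a bisection. Represent each vertex by the incidence vector of its three edges. Adjacent vertices are then at $d$-distance $d_1=2^\beta$, and other pairs at $d$-distance $d_0=6^{\beta/2}>d_1$. For a bisection $x$ that cuts $m$ edges,
$$\mathcal E(x)=\sum_{u,v}x_ux_v\big(d_0-d(u,v)\big)=d_0n+(d_0-d_1)(3n-4m).$$
Thus $\mathcal E^*=O(n)$, and a $(1+\epsilon)$-approximation yields a cut within $O(\epsilon n)$ of the maximum. Since the maximum is at least $3n/4$, this would be a PTAS for MAX-CUT on cubic graphs. ∎

## 6 Extensions

Fix $D\ge2$, $0<\beta\le1$ and a number $K$ of parts. Let sizes $n_1+\dots+n_K=n$ be given. A *fractional partition* is a tuple $f=(f_1,\dots,f_K)$ of nonnegative vectors on $V$ that add up to the all-ones vector, where the entries of $f_l$ sum to $n_l$. The integral ones are the partitions with the given sizes. For two such tuples, write $\mathcal E(z-f)=\sum_l\mathcal E(z_l-f_l)$.

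**Lemma 7** *Fix $c>0$. Given a fractional partition $f$ and a linear function $\ell$, one can find in time $T(n,\epsilon)$ a partition $z$ such that, for every partition $z^*$,*
$$\ell(z)+\mathcal E(z-f)\le\ell(z^*)+(1+\epsilon)\,\mathcal E(z^*-f)+n^{-c}\Delta .$$

**Proof:** Modify Figure 1 as follows.

- The signature of a labelling of $V\cap A$ is the $K$-tuple of signatures of the vectors $z_l-f_l$.
- Steps 5 and 6 minimize the energy plus the corresponding terms of $\ell$.
- A leaf stores, for each vector of label counts, a labelling that minimizes $\ell$. This is a transportation problem.

The moments of $z_l-f_l$ are those of $z_l$ minus constants, so Lemma 5 holds for each $l$. A root candidate has the prescribed sizes exactly when all $z_l-f_l$ are neutral.

The analysis of Section 3.2 used only that $x^*$ is neutral and that all entries lie in $[-1,1]$. Apply its estimates to each $z_l^*-f_l$ and add them. The terms of $\ell$ are counted together with the pairs inside a cell, and step 5 does not increase their total. ∎

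As in Theorem 1, the $n$ in the time and error bounds may be any upper bound on the number of points.

### 6.1 Equal Parts and Data Splitting

Let $\bar f$ be the uniform fractional partition, in which every entry of $\bar f_l$ is $n_l/n$.

**Theorem 4** *For fixed $D$, $\beta\le1$ and $K$, and any sizes, a partition $z$ that minimizes $\mathcal E(z-\bar f)$ within a factor $1+\epsilon$ can be found in time $T(n,\epsilon)$.*

**Proof:** Follow the proof of Theorem 2. Replace the condition that a cluster $C$ has even size by the condition that all $|C|n_l/n$ are integers. The entries of $z_l-\bar f_l$ are multiples of $1/n$ in $[-1,1]$, so Lemma 4 and (6) apply for each $l$. The bound $n^3$ becomes $Kn^3$. In each group $G$, use Lemma 7 with $\ell=0$ and sizes $|G|n_l/n$. ∎

For $K=2$ and parts $L,R$, the quantity $\mathcal E(z-\bar f)$ is $2(n_1n_2/n)^2$ times the energy distance
$$\frac{2d(L,R)}{n_1n_2}-\frac{d(L,L)}{n_1^2}-\frac{d(R,R)}{n_2^2}.$$
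For $\beta=1$ this is the data splitting objective of [VJ22]. It therefore has a PTAS in the plane for every splitting ratio.

For general $K$, the sum of the distances between different parts is
$$\mathrm{COST}(z)=\tfrac12\Big(W+\sum_l\mathcal E(z_l)\Big).$$
If the sizes are equal, this is $\frac12(1-\frac1K)W+\frac12\mathcal E(z-\bar f)$. So Theorem 4 approximates the surplus of a partition into $K$ equal parts over the bound $\frac12(1-\frac1K)W$.

### 6.2 MIN-PARTITIONING with Arbitrary Sizes

By Proposition 1, the formula for COST defines a convex function on fractional partitions. Let FRAC be its minimum, and let OPT be its minimum over partitions. For bisection, $\mathrm{FRAC}=W/4$. Thus $\mathrm{OPT}-\mathrm{FRAC}$ is the analogue of the optimal surplus for arbitrary sizes. In this generality our bound retains a small additive term.

**Theorem 5** *For fixed $D$, $\beta\le1$, $K$ and $c$, and any sizes, one can find in time $T(n,\epsilon)$ a partition of cost at most*
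$$\mathrm{OPT}+\epsilon\,(\mathrm{OPT}-\mathrm{FRAC})+n^{-c}W .$$

**Proof:** Let $f^*$ be a fractional optimum and $z^*$ an optimal partition. For all fractional partitions $f$ and $z$,
$$\mathrm{COST}(z)=\mathrm{COST}(f)+\langle\nabla\mathrm{COST}(f),z-f\rangle+\tfrac12\mathcal E(z-f).\tag{7}$$
At $f=f^*$ the middle term is nonnegative. Hence $\mathcal E(z-f^*)\le2(\mathrm{COST}(z)-\mathrm{FRAC})$.

By convex programming, find in polynomial time a fractional partition $f$ with $\mathrm{COST}(f)\le\mathrm{FRAC}+n^{-c}W$. Then
$$\mathcal E(z^*-f)\le2\mathcal E(z^*-f^*)+2\mathcal E(f-f^*)\le4(\mathrm{OPT}-\mathrm{FRAC})+4n^{-c}W .$$
Apply Lemma 7 with accuracy $\epsilon/4$ and $\ell(z)=2\langle\nabla\mathrm{COST}(f),z\rangle$. By (7), the result costs at most
$$\mathrm{OPT}+\tfrac\epsilon8\,\mathcal E(z^*-f)+\tfrac12n^{-c}\Delta .$$
Since $\Delta\le W$, the theorem follows. ∎

## 7 Further research

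For Euclidean distances in fixed dimension $D\ge3$ our scheme is only quasi-polynomial, and we do not know whether a PTAS exists. The obstacle is that, for $\beta=1$, each of the $\Theta(\log n)$ levels in Lemma 3 can contribute the full energy. A patching argument in the style of [A98] might avoid this loss. It is also open whether the planar running time can be improved to $g(\epsilon)n^{O(1)}$ for some function $g$, and whether the additive term in Theorem 5 can be removed.
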